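\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\Exp}{\mathbf{exp}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{An Elementary Analysis of the Primal-Dual Framework\\ for Symmetric Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zheng, Varvitsiotis, Tan, and Lin on multiplicative weights for symmetric cone programs. It covers every symmetric cone and keeps their algorithm, step size, and iteration bound. Earlier analyses of the update rest on the Golden--Thompson inequality for Euclidean Jordan algebras or on the strong convexity of the associated negative entropy. Here both are replaced by a Taylor estimate for the scalar exponential, summed over the eigenvalues of two consecutive iterates. The only facts imported are the spectral theorem, the associativity of the trace inner product, and the self-duality of the cone.
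\end{abstract}

\section{Introduction}

A \emph{symmetric cone program} (SCP) asks for the optimum of a linear function over an affine slice of a self-dual homogeneous cone. Linear, second-order cone, and semidefinite programs are all of this type. When the cone is split into two symmetric factors $\K$ and $\K'$, the program and its dual read
\begin{equation}\label{scp}\tag{SCP}
\begin{aligned}
\max\quad & c\bullet x+c'\bullet x'\\
\text{s.t.}\quad & a_j\bullet x+a_j'\bullet x'=b_j\quad \forall j\in[m]\\
& x\in\K,\ x'\in\K'
\end{aligned}
\hspace{3em}
\begin{aligned}
\min\quad & b^\top y\\
\text{s.t.}\quad & \textstyle\sum_j a_jy_j\succeq_{\K}c\\
& \textstyle\sum_j a_j'y_j\succeq_{\K'}c'
\end{aligned}
\end{equation}
where $u\succeq_\K v$ stands for $u-v\in\K$.

Zheng, Varvitsiotis, Tan, and Lin~\cite{ZVTL} solve such programs by combining an oracle for relaxed dual constraints with the \emph{symmetric cone multiplicative weights update} (SCMWU) of~\cite{CLPV}. Their main result~\cite[Theorem~2]{ZVTL} bounds the number of oracle calls needed to test a guess for the optimal value. Its proof has three layers. The theorem is deduced from a regret bound, and the regret bound is deduced from the generalized Golden--Thompson inequality
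\[
\Tr(\Exp(x+h))\le \Tr(\Exp(x)\circ\Exp(h)),
\]
which is quoted from~\cite{TWK}. The difficulty lies in this last layer. Already for matrices, the usual proof combines the Lie product formula with a trace inequality for powers of products, and the extension to Jordan algebras is the subject of a separate paper. This raises the following question:
\begin{center}
\emph{Can the framework be analyzed using only the basic properties of a symmetric cone?}
\end{center}

In this work, we show that it can. The idea is to let the error in one step depend on the potential \emph{after} the step as well as before it. For $\Phi(x)=\Tr(\Exp(x))$ and $\|h\|_\infty\le\eta$, we prove in Section~\ref{sec:prelim} that
\[
\Phi(x+h)\le\Phi(x)+\Exp(x)\bullet h+\frac{\eta^2}{3}\Phi(x)+\frac{\eta^2}{6}\Phi(x+h).
\]
This is a non-negative combination of scalar inequalities, because $h$ is never exponentiated and only the Jordan frames of $x$ and $x+h$ have to be compared. The last term is then moved to the left-hand side. In Section~\ref{sec:alg}, we obtain the theorem directly from the resulting recursion. The whole argument is about as long as the earlier deduction \emph{from} Golden--Thompson. It involves no product formula, no derivative of a spectral function, and no classification of Jordan algebras.

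\medskip\noindent{\bf Related work.}
The framework of~\cite{ZVTL} extends that of Arora and Kale~\cite{AK} for semidefinite programs. The trace-exponential potential and the final shift of one dual coordinate are taken from these two papers. Canyakmaz et al.~\cite{CLPV} proved the regret bound for SCMWU, also through Golden--Thompson. A second route to that bound combines the general theory of regularized online learning with the strong convexity of the negative entropy. Barakat et al.~\cite{BLLV} establish strong convexity from Pinsker's inequality and a data processing inequality, which in turn uses the joint convexity of relative entropy in Jordan algebras. As they point out, it also follows from the Hessian estimates of Baes~\cite{Baes}. None of these results is needed below.

The closest earlier argument is the proof of the mean value trace inequality of Mackey et al.~\cite[Lemma~3.4]{MJCFT}, which they use to obtain matrix concentration without Golden--Thompson. They bound a convex derivative by its values at two endpoints, and lift the scalar bound to Hermitian matrices with the generalized Klein inequality (see~\cite[Proposition~8.3.5]{Tropp}). Our Lemma~\ref{lem:step} applies their method to a second-order Taylor remainder. The lifting device is classical and has also been used in Jordan algebras, for example in~\cite{Arh}. Related matrix inequalities for functions with a convex second derivative appear in~\cite{KM}. Our contribution is the observation that a two-endpoint estimate of this kind suffices for the SCP framework, with no loss in the constants.

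\section{Preliminaries}\label{sec:prelim}

\subsection{Symmetric cones and their Jordan algebras}

As in~\cite{ZVTL}, the cone $\K$ is given as the cone of squares of a \emph{Euclidean Jordan algebra} (EJA) $\J$. We write $\circ$ for its commutative bilinear product, $\e$ for its identity, and $r$ for its rank. We use three textbook facts.

\begin{itemize}
\item {\bf Spectral theorem} \cite[Theorem~III.1.2]{FK}. Each $x\in\J$ can be written as $x=\sum_{i=1}^r\lambda_iu_i$. Here the $u_i$ form a \emph{Jordan frame}: they are primitive idempotents with $u_i\circ u_j=0$ for $i\ne j$ and $\sum_iu_i=\e$. The real \emph{eigenvalues} $\lambda_i$ are unique up to order, and $\Tr(x)=\sum_i\lambda_i$.

\item {\bf Associativity} \cite[Propositions~II.4.3 and~III.1.5]{FK}. The form $x\bullet z=\Tr(x\circ z)$ is an inner product, and $u\bullet(x\circ z)=(u\circ x)\bullet z$ for all $u,x,z\in\J$.

\item {\bf Self-duality} \cite[Theorem~III.2.1]{FK}. The set $\K$, which consists of the elements with non-negative eigenvalues, is a self-dual convex cone. In particular, $u\bullet v\ge0$ for all $u,v\in\K$.
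\end{itemize}

For $x=\sum_i\lambda_iu_i$, set $\Exp(x)=\sum_ie^{\lambda_i}u_i$ and $\|x\|_\infty=\max_i|\lambda_i|$. Every member $u$ of a Jordan frame lies in $\K$ and satisfies $u\bullet\e=\Tr(u)=1$. If $\|h\|_\infty\le\eta$, then $\eta^2\e-h^2\in\K$, so self-duality gives
\begin{equation}\label{eq:square}
u\bullet h^2\le\eta^2.
\end{equation}

\subsection{One step of the multiplicative weights update}

The next lemma controls the change in the potential $\Phi(x)=\Tr(\Exp(x))$ during one update.

\begin{lemma}\label{lem:step}
For all $x,h\in\J$ with $\|h\|_\infty\le\eta$,
\[
\Phi(x+h)\le\Phi(x)+\Exp(x)\bullet h+\frac{\eta^2}{3}\Phi(x)+\frac{\eta^2}{6}\Phi(x+h).
\]
\end{lemma}

\begin{proof}
Take spectral decompositions $x=\sum_i\lambda_iu_i$ and $x+h=\sum_j\mu_jv_j$, and put $w_{ij}=u_i\bullet v_j$. These weights are non-negative by self-duality.

Fix $i$ and let $g=x-\lambda_i\e$. Since $u_i\circ g=0$, associativity shows that $u_i$ is orthogonal to $g\circ\e$, to $g\circ g$, and to $g\circ h$. Hence $u_i\bullet(g+h)=u_i\bullet h$ and $u_i\bullet(g+h)^2=u_i\bullet h^2$. Substituting $g+h=\sum_j(\mu_j-\lambda_i)v_j$, and using $\sum_jv_j=\e$ and~\eqref{eq:square}, we get
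\begin{equation}\label{eq:rows}
\sum_jw_{ij}=1,\qquad
\sum_jw_{ij}(\mu_j-\lambda_i)=u_i\bullet h,\qquad
\sum_jw_{ij}(\mu_j-\lambda_i)^2\le\eta^2.
\end{equation}
Exchanging $x$ and $x+h$, which replaces $h$ by $-h$, gives for each $j$
\begin{equation}\label{eq:cols}
\sum_iw_{ij}=1,\qquad \sum_iw_{ij}(\mu_j-\lambda_i)^2\le\eta^2.
\end{equation}

For real $\lambda,\mu$, Taylor's formula and the convexity bound $e^{(1-\theta)\lambda+\theta\mu}\le(1-\theta)e^\lambda+\theta e^\mu$ yield
\[
\begin{aligned}
e^\mu&=e^\lambda+(\mu-\lambda)e^\lambda+(\mu-\lambda)^2\int_0^1(1-\theta)\,e^{(1-\theta)\lambda+\theta\mu}\,d\theta\\
&\le e^\lambda+(\mu-\lambda)e^\lambda+\tfrac13(\mu-\lambda)^2e^\lambda+\tfrac16(\mu-\lambda)^2e^\mu.
\end{aligned}
\]
Set $(\lambda,\mu)=(\lambda_i,\mu_j)$, multiply by $w_{ij}$, and sum over $i$ and $j$. Applying~\eqref{eq:rows} to the three terms containing $e^{\lambda_i}$ and~\eqref{eq:cols} to the two terms containing $e^{\mu_j}$, we obtain
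\[
\sum_je^{\mu_j}\le\sum_ie^{\lambda_i}\Big(1+u_i\bullet h+\frac{\eta^2}{3}\Big)+\frac{\eta^2}{6}\sum_je^{\mu_j},
\]
which is the claim.
\end{proof}

\section{Analysis of the primal-dual meta-algorithm}\label{sec:alg}

We work in the setting of~\cite[Section~3]{ZVTL}. The two programs in~\eqref{scp} have a common optimal value $\OPT$, which the dual attains. The last constraint bounds the primal trace:
\begin{equation}\label{eq:assume}
a_m=\e,\qquad a_m'\in\K',\qquad b_m=R>0.
\end{equation}
Define the slack in the hard constraint and the convex set of easy constraints by
\[
s(y)=\sum_ja_jy_j-c,\qquad \C=\Big\{y\in\R^m:\sum_ja_j'y_j\succeq_{\K'}c'\Big\}.
\]
Thus $y$ is dual feasible exactly when $s(y)\in\K$ and $y\in\C$.

\medskip\noindent{\bf The oracle.}
Fix a guess $\alpha>0$ for $\OPT$. On input $p\in\K$ with $\Tr(p)=1$, the {\sf ORACLE} either returns a point $y$ with
\begin{equation}\label{eq:oracle}
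s(y)\bullet p\ge0,\qquad b^\top y\le\alpha,\qquad y\in\C,
\end{equation}
or correctly reports that there is none. It has \emph{width} $\rho>0$ if every point it returns satisfies $\|s(y)\|_\infty\le\rho$.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
{\bf The meta-algorithm of~\cite{ZVTL} with step size $\eta$}

\medskip
Start from $x^{(0)}=0$. For $t=1,\dots,T$, call the {\sf ORACLE} on $p^{(t)}=\Exp(x^{(t-1)})/\Phi(x^{(t-1)})$.
\begin{itemize}
\item If it finds no point, stop and declare $\OPT>\alpha$.
\item If it returns $y^{(t)}$, set $x^{(t)}=x^{(t-1)}-\frac{\eta}{\rho}\,s(y^{(t)})$.
\end{itemize}
If all $T$ calls return a point, form the average $\bar y=\frac1T\sum_{t=1}^Ty^{(t)}$.
\end{minipage}}
\end{center}

Since $s$ is affine, $x^{(t)}$ equals $-\eta t/\rho$ times the slack of the average of the first $t$ answers, which is how the update is written in~\cite{ZVTL}. That paper also extracts a primal solution when the algorithm stops. This step is separate from the theorem and is unaffected by our analysis.

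We now prove~\cite[Theorem~2]{ZVTL}.\footnote{The condition $r\ge2$ is implicit there, since $r=1$ gives $T=0$. When $r=1$, a single call suffices: $p^{(1)}=\e$, and~\eqref{eq:oracle} says that $y$ is dual feasible with value at most $\alpha$.}

\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:assume} holds, that $\K$ has rank $r\ge2$, and that the {\sf ORACLE} has width $\rho$. Given $\alpha,\varepsilon>0$, run the meta-algorithm with
\[
T=\left\lceil\frac{4R^2\rho^2\ln r}{\varepsilon^2\alpha^2}\right\rceil,\qquad\eta=\sqrt{\frac{\ln r}{T}}.
\]
If some call finds no point, then $\OPT>\alpha$. Otherwise,
\[
\tilde y=\Big(\bar y_1,\dots,\bar y_{m-1},\ \bar y_m+\frac{\varepsilon\alpha}{R}\Big)
\]
is dual feasible, and $\OPT\le b^\top\tilde y\le(1+\varepsilon)\alpha$.
\end{theorem}

\begin{proof}
If $\OPT\le\alpha$, then by self-duality a dual optimal solution satisfies~\eqref{eq:oracle} for every $p\in\K$. This proves the first assertion. Suppose now that all $T$ calls return a point. We claim that
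\begin{equation}\label{eq:slack}
s(\bar y)\succeq_\K-2\eta\rho\,\e.
\end{equation}
For $\eta>1$, this follows by averaging the width bounds $s(y^{(t)})\succeq_\K-\rho\,\e$.

For $\eta\le1$, write $Z_t=\Phi(x^{(t)})$. The increment $h=-\frac\eta\rho s(y^{(t)})$ satisfies $\|h\|_\infty\le\eta$, and $\Exp(x^{(t-1)})\bullet h\le0$ by~\eqref{eq:oracle}. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:recursion}
\frac{Z_t}{Z_{t-1}}\le\frac{1+\eta^2/3}{1-\eta^2/6}=1+\frac{3\eta^2}{6-\eta^2}\le1+\eta^2\le e^{\eta^2}.
\end{equation}
As $Z_0=r=e^{\eta^2T}$, we have $Z_T\le e^{2\eta^2T}$. Hence every eigenvalue of $x^{(T)}=-\frac{\eta T}{\rho}s(\bar y)$ is at most $2\eta^2T$, which proves~\eqref{eq:slack}.

Let $\delta=\varepsilon\alpha/R$. The choice of $T$ ensures that $2\eta\rho\le\delta$. By convexity, $\bar y\in\C$ and $b^\top\bar y\le\alpha$. Combining these facts with~\eqref{eq:slack} and the three parts of~\eqref{eq:assume}, we conclude that
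\[
\begin{gathered}
s(\tilde y)=s(\bar y)+\delta\e\in\K,\qquad
\sum_ja_j'\tilde y_j=\sum_ja_j'\bar y_j+\delta a_m'\succeq_{\K'}c',\\
b^\top\tilde y=b^\top\bar y+\delta R\le(1+\varepsilon)\alpha.
\end{gathered}
\]
Thus $\tilde y$ is dual feasible and satisfies the stated bound.
\end{proof}

\medskip\noindent{\bf Remark on regret.}
The proof does not pass through a regret bound, but Lemma~\ref{lem:step} also yields the one in~\cite[Theorem~1]{ZVTL}. Let $0<\eta\le1$ and $x^{(t)}=x^{(t-1)}-\eta\ell^{(t)}$, for arbitrary losses with $\|\ell^{(t)}\|_\infty\le1$. Define $x^{(0)}$, $p^{(t)}$, and $Z_t$ as before. Since $(1-\eta^2/6)^{-1}\le1+\eta^2/5$,
\[
\frac{Z_t}{Z_{t-1}}\le\frac{1-\eta\,\ell^{(t)}\bullet p^{(t)}+\eta^2/3}{1-\eta^2/6}
\le\exp\Big(-\eta\,\ell^{(t)}\bullet p^{(t)}+\frac{8}{15}\eta^2\Big).
\]
Multiplying over $t$, and using $Z_0=r$ and $\ln Z_T\ge-\eta\lambda_{\min}(\sum_t\ell^{(t)})$, gives
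\[
\sum_{t=1}^T\ell^{(t)}\bullet p^{(t)}\le\lambda_{\min}\Big(\sum_{t=1}^T\ell^{(t)}\Big)+\frac{8}{15}\eta T+\frac{\ln r}{\eta}.
\]
The bound in~\cite{ZVTL} has $1$ in place of $8/15$.

\medskip\noindent{\bf Minimization problems.}
Suppose that the primal in~\eqref{scp} is minimized instead. The dual then maximizes $b^\top y$ subject to the reversed cone inequalities. Accordingly, take $s(y)=c-\sum_ja_jy_j$ and $\C=\{y:\sum_ja_j'y_j\preceq_{\K'}c'\}$, and require $b^\top y\ge\alpha$ in~\eqref{eq:oracle}. The same argument gives~\cite[Theorem~3]{ZVTL}.

\begin{theorem}\label{thm:min}
In the minimization setting, keep the hypotheses and parameters of Theorem~\ref{thm:main}. If some call finds no point, then $\OPT<\alpha$. Otherwise, $\tilde y=(\bar y_1,\dots,\bar y_{m-1},\bar y_m-\varepsilon\alpha/R)$ is dual feasible, and $\OPT\ge b^\top\tilde y\ge(1-\varepsilon)\alpha$.
\end{theorem}

\begin{proof}
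If $\OPT\ge\alpha$, a dual optimal solution satisfies the conditions of every call. If all calls return a point, then~\eqref{eq:slack} still holds, because its proof used only that $s$ is affine, the width bound, and $s(y^{(t)})\bullet p^{(t)}\ge0$. Also, $\bar y\in\C$ and $b^\top\bar y\ge\alpha$. Lowering $\bar y_m$ by $\delta=\varepsilon\alpha/R\ge2\eta\rho$ adds $\delta\e$ to $s(\bar y)$, adds $\delta a_m'\in\K'$ to the easy slack, and lowers the objective by $\varepsilon\alpha$.
\end{proof}

\section{Concluding remark}

The convergence of the primal-dual framework follows from one scalar inequality and the first two moments of the weights $u_i\bullet v_j$ between consecutive Jordan frames. The argument treats all symmetric cones at once, including the exceptional one. Since the algorithm and its parameters are unchanged, the guarantees for smallest enclosing spheres and support vector machines that~\cite{ZVTL} derives from Theorems~\ref{thm:main} and~\ref{thm:min} no longer depend on the Golden--Thompson inequality either.

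\end{document}
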